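# Oracle Rates under Unknown Smooth Entanglement via Counterfactual Augmentation: Necessary and Sufficient Numbers of Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual augmentation resamples a nuisance while holding the features of interest fixed. We determine how many draws it needs to match an oracle who observes those features, when the two are entangled by an unknown nonlinear map. The features have dimension $d$ and a density bounded above and below, and the nuisance has dimension $q$. The entanglement is $\alpha$-Hölder with $\alpha>1$, the outcome is bounded, and its regression function is $\beta$-Hölder with $1\le\beta\le\alpha$. A valid augmentation supplies $m$ draws for each of $n$ labeled units and $k$ draws for the unit to be predicted, where $m$ is at least a constant $m_0(\beta,d)$. Put $\delta=\min\{(nm)^{-\alpha/(d+q)},k^{-\alpha/q}\}$. We prove that the oracle rate $n^{-2\beta/(2\beta+d)}$ is attainable **if and only if**
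$$m\gtrsim\delta^2n^{2/(2\beta+d)}\qquad\text{and}\qquad k\gtrsim\delta^2n^{2\beta/(2\beta+d)}.$$
For $k\le m$, the minimax risk has order $n^{-2\beta/(2\beta+d)}+(nm)^{-2\alpha/(d+q)}/k$. Augmentation confined to training therefore needs a budget whose exponent grows linearly in $q$, even if it is iterated or adaptive. Augmentation at both stages attains the oracle rate with fewer than order $n$ draws per unit, for every fixed $q$. The bounds have no logarithmic losses; their constants may depend on $q$.

## 1 Introduction

Counterfactual data augmentation (CDA) protects a predictor from spurious correlation by generating inputs in which the nuisance has been changed and the features of interest have not (Kaushik et al., 2020). Zhou and Sun (2026) give it a statistical treatment. Their efficiency theorem concerns correctly specified parametric models. It states that a valid augmentation estimates the target parameter as precisely as an oracle with access to the features of interest, although the analyst never isolates them. They list semiparametric and high-dimensional settings as open.

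These are the settings that motivate CDA. In an image, the features of interest are an unknown nonlinear function of the input, and the nuisance may have much higher dimension. An augmentation reveals this function only through finitely many inputs known to share its value. The question is then whether a feasible number of draws can replace the oracle.

Earlier work addresses parts of this question. Von Kügelgen et al. (2021) identify the preserved features from the population law of augmented pairs. Wang (2022) obtains classification rates governed by the dimension of the signal when the entanglement is an isometry of a product manifold. Yang et al. (2023) analyze consistency regularization, and Bai et al. (2025) estimate a linear nuisance subspace from noisy pairs. Chen et al. (2020) and Tahmasebi et al. (2026) quantify the gain from a known group of symmetries. Matton et al. (2026) characterize the optimal invariant predictor as a weighted average over counterfactual edits at test time. To our knowledge, none of these works gives necessary and sufficient numbers of draws for an unknown nonlinear entanglement.

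This article makes four contributions, in the smooth model with valid augmentation described in the abstract.

(i) **The oracle frontier.** We characterize, up to constants, all budgets with $m\ge m_0$ that attain the oracle rate (Theorem 3). For $m\ge m_0$ and $k\le m$ we determine the minimax rate itself.

(ii) **A separation between training and prediction.** If either budget is bounded, the other must grow with an exponent linear in $q$ once $q$ is large. If both may grow, $m\asymp n^{2/(2\beta+d)}$ and $k\asymp n^{2\beta/(2\beta+d)}$ suffice for every $q$. Neither exponent can be lowered for all $q$ (Corollary 2).

(iii) **A limit on adaptive augmentation.** For $m\ge m_0$ and $k\le m$, no iterative or adaptive use of the same training budget improves the rate (Proposition 2).

(iv) **Efficient inference.** If $\beta>d/2$, then $m\ge\max(\sqrt n,m_0)$ draws give oracle-efficient inference for averages of smooth transforms of the regression function, for every fixed $q$ (Corollary 1).

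We do not determine the minimax rate for every budget. When $k>m$ and the oracle rate is unattainable, our upper and lower bounds can differ, although their exponents agree in the limit $q\to\infty$.

## 2 Methodology

### 2.1 Framework and Notation

A unit has features of interest $X\in[0,1]^d$, a nuisance $U_0\in[0,1]^q$ and an outcome $Y$. The pair $(X,U_0)$ corresponds to $(X_1,X_2)$ in Zhou and Sun (2026). Let $D=d+q$. The analyst sees the input $Z_0=\Phi(X,U_0)$, where $\Phi$ is unknown. The augmentation returns *draws*
$$Z_j=\Phi(X,U_j),\qquad j=1,2,\dots,$$
with fresh nuisance values $U_j$. The target is $g(x)=\mathbb E[Y\mid X=x]$.

We observe the input, the outcome and $m$ draws for each of $n$ independent units. For a further independent unit with features $X^*$, we observe the input and $k\ge1$ draws. The minimax risk is
$$R(n,m,k)=\inf_{\hat g}\ \sup\ \mathbb E\{\hat g-g(X^*)\}^2,$$
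where the supremum is over the model of Section 3.1.

Our estimator ignores the original inputs. For $k=1$ it is thus an ordinary predictor, evaluated on one input from the augmented law, and its risk is the excess risk used by Zhou and Sun (2026). We call this case *training-only augmentation*.

Write
$$h_n=n^{-1/(2\beta+d)},\qquad \delta=\min\{(nm)^{-\alpha/D},\,k^{-\alpha/q}\}.$$
An oracle who observes the features of interest has minimax risk of order $h_n^{2\beta}$ (Stone, 1982).

The Hölder ball $\mathcal H^a(L)$ on a cube consists of the functions whose derivatives of order at most $\lceil a\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil a\rceil-1$ are Hölder with exponent $a-\lceil a\rceil+1$ and constant $L$. For vector-valued maps this applies coordinatewise. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(d,q,\alpha,\beta,L)$. Finally, set
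$$\ell=\lceil\beta\rceil-1,\qquad b_0=\lfloor\beta+d/2\rfloor+1,\qquad m_0=b_0+2\ell .$$

### 2.2 The Estimator

Let $n\ge2$ and $m\ge m_0$.

**Step 1: features.** Define a set $\mathcal S$ of maps $f:[0,1]^D\to\mathbb R^d$ in $\mathcal H^\alpha(L)$ as follows.

- *Case B* is the case $q>2\alpha$, $k\ge4$ and $k^{-1/q}<(nm)^{-1/D}$. Here $\mathcal S$ consists of the maps that are constant on the first $\lfloor k/2\rfloor$ test draws.
- *Case A* is every other case. Here $\mathcal S$ consists of the maps that are constant on the draws of each of the first $\lfloor n/2\rfloor$ units.

Since $\alpha>1$, the ball $\mathcal H^\alpha(L)$ is compact in $C^1$. Cover it by a fixed finite family of closed subsets of $C^1$-diameter at most $\epsilon_0$, a small constant. From each subset that meets $\mathcal S$, choose a member of $\mathcal S$; for the other subsets take the zero map. Stack these maps as the blocks of $F:[0,1]^D\to\mathbb R^J$. The dimension $J$ does not depend on $(n,m,k)$.

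**Step 2: averages.** For each of the last $\lceil n/2\rceil$ units, form $m_0$ disjoint groups of $\lfloor m/m_0\rfloor$ draws. Let $W_1,\dots,W_{m_0}$ be the group averages of $F$. Let $W^*$ be the average of $F$ over the last $\lceil k/2\rceil$ test draws.

**Step 3: local moments.** Let $a\in\mathbb N^J$ be a multi-index with $|a|\le\ell$, and list its coordinates with multiplicity as $j_1,\dots,j_{|a|}$. For each unit put
$$K_h=\prod_{b\le b_0}\mathbf 1\{|W_b-W^*|\le h\},\qquad M_a=\prod_{i\le|a|}(W_{b_0+i}-W^*)_{j_i},\qquad M_a'=\prod_{i\le|a|}(W_{b_0+\ell+i}-W^*)_{j_i}.$$
For coefficients $\theta=(\theta_a)_{|a|\le\ell}$ with $\max_a|\theta_a|\le\Lambda$, define the scores
$$S_{h,a}(\theta)=h^{-d-|a|}K_hM_a\Big(Y-\sum_{|a'|\le\ell}\theta_{a'}M'_{a'}\Big).$$
Call $\theta$ *admissible at $h$* if the sample average of each $S_{h,a}(\theta)$ is at most $\Lambda'h^\beta$ in absolute value. The constants $\Lambda$ and $\Lambda'$ are fixed in Section S2.

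On the grid $\{2^jh_n:j\ge0\}\cap(0,1]$, find the smallest $h$ for which some $\theta$ is admissible at every grid point $h'\ge h$. The estimate $\hat g$ is the constant coefficient $\theta_0$ of such a $\theta$, clipped to $[-1,1]$. If there is no such $h$, set $\hat g=0$. All choices range over compact sets defined by closed conditions, so they can be made measurably.

### 2.3 Comparison with Related Estimators

Step 1 imposes the consistency constraint studied by Yang et al. (2023). It keeps a whole net of solutions, because a single solution might be a constant map. Step 3 uses products of independent replicates to estimate monomials in a latent variable, as in Hausman et al. (1991), and selects the bandwidth by the method of Lepski (1991).

Steps 2 and 3 resemble distribution regression (Póczos et al., 2013; Szabó et al., 2016). Here the draws also serve to learn the features, and this shrinks the noise within each unit from order one to order $\delta$.

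## 3 Asymptotic Properties

### 3.1 Assumptions

Fix $d,q\ge1$, $\alpha>1$, $1\le\beta\le\alpha$ and $L\ge2$.

**Assumption 1 (Smooth entanglement).** The map $\Phi:[0,1]^D\to[0,1]^D$ lies in $\mathcal H^\alpha(L)$. There is a map $\Psi:[0,1]^D\to\mathbb R^d$ in $\mathcal H^\alpha(L)$ with $\Psi(\Phi(x,u))=x$ for all $(x,u)$.

**Assumption 2 (Outcome and design).** The density of $X$ on $[0,1]^d$ lies between $1/L$ and $L$. Moreover, $|Y|\le1$ and $g\in\mathcal H^\beta(L)$. The law of $U_0$ given $(X,Y)$ is arbitrary.

**Assumption 3 (Valid augmentation).** The values $U_1,U_2,\dots$ are i.i.d. from an arbitrary unknown law $\nu$ on $[0,1]^q$, and are independent of $(X,U_0,Y)$.

After rescaling, Assumption 1 includes every invertible linear mixing, for a suitable $L$. Assumption 2 allows any spurious correlation. Assumption 3 includes masking and resampling from the marginal law of the nuisance.

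### 3.2 Risk of the Estimator

**Theorem 1 (Upper bound).** Under Assumptions 1–3, for $n\ge2$, $m\ge m_0$ and $k\ge1$,
$$\mathbb E\{\hat g-g(X^*)\}^2\le C\Big\{h_n^{2\beta}+\frac{\delta^2}{k}+\Big(\frac{\delta^2}{m}\Big)^{\beta}\Big\}.$$

The noise in the test average enters at first order. The noise in the training averages enters only at order $\beta$. The proof uses two intermediate results. With $F$ held fixed, write
$$T(x)=\int F(\Phi(x,u))\,d\nu(u),\qquad v(x)=\int|F(\Phi(x,u))-T(x)|^2\,d\nu(u).$$

**Lemma 1 (Nearly invariant features).** Under the conditions of Theorem 1:

(a) for some block $f$ of $F$, the map $x\mapsto f(\Phi(x,u))-x$ is $\frac12$-Lipschitz for every $u$;

(b) $\mathbb E\,v(X^*)^t\le C(\delta^{2t}+h_n^{2\beta})$ for $t\in\{1,\beta\}$.

*Proof.* See Section S1.

**Proposition 1 (Regression on a latent covariate).** Let Assumption 2 hold, and fix $x^*\in[0,1]^d$ and $W^*\in\mathbb R^J$ with $|W^*|\le A$. Suppose that, given $X=x$, the vectors $W_1,\dots,W_{m_0}$ are i.i.d., bounded by $A$, independent of $Y$, and have mean $T(x)$. Suppose also that, for some unknown $s\ge0$:

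1. $T\in\mathcal H^\beta(A)$, and some $d$ coordinates of $T$, denoted $t$, satisfy $|t(x)-t(x')|\ge|x-x'|/A$ for all $x,x'$;
2. $\mathbb E[\,|W_1-T(x^*)|^2\mid X=x]\le A(s^2+|x-x^*|^2)$ for all $x$;
3. $\mathbb P(|W_1-T(x^*)|\le\epsilon\mid X=x)\le A(s^2+\epsilon^2)/|x-x^*|^2$ for all $\epsilon>0$ and $x\ne x^*$.

Then Step 3, applied to $\lceil n/2\rceil$ independent units, satisfies
$$\mathbb E\{\hat g-g(x^*)\}^2\le C\{h_n^{2\beta}+s^{2\beta}+|W^*-T(x^*)|^2\},$$
where $C$, $\Lambda$ and $\Lambda'$ depend only on $(d,J,\beta,L,A)$.

*Proof.* See Section S2.

*Proof of Theorem 1.* Condition on $F$, $W^*$ and $X^*=x^*$. These are independent of the units used in Step 3. The map $T$ is an average of maps in a fixed $\alpha$-Hölder ball, and $\beta\le\alpha$. Together with Lemma 1(a), this gives condition 1.

Let $W^\circ$ be the average $W_1$ recomputed with $x^*$ in place of $x$ and the same nuisance values. By Lemma 1(a) and the Lipschitz property of $F\circ\Phi$,
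$$\tfrac12|x-x^*|\le|W_1-W^\circ|\le C|x-x^*|,\qquad \mathbb E|W^\circ-T(x^*)|^2=\frac{v(x^*)}{\lfloor m/m_0\rfloor}=:s^2.$$
The upper inequality gives condition 2. If $|W_1-T(x^*)|\le\epsilon$, the lower inequality gives $|x-x^*|/2\le\epsilon+|W^\circ-T(x^*)|$. Markov's inequality then gives condition 3.

The draws that form $W^*$ were not used in Step 1. Hence $\mathbb E[\,|W^*-T(X^*)|^2\mid F,X^*]=v(X^*)/\lceil k/2\rceil$. Take expectations in Proposition 1 and apply Lemma 1(b). ∎

### 3.3 Inference for Functionals

Let $\tau=\mathbb E\,\varphi(g(X))$ with $\varphi\in C^2[-1,1]$. For $\varphi(t)=t^2$, the quantity $\mathbb EY^2-\tau$ is the risk of the best invariant predictor.

Split the sample into two halves. For unit $i$, compute $\hat g_i$ by training on the other half and using the $m$ draws of unit $i$ as test draws. Put
$$\hat\tau=\frac1n\sum_{i=1}^n\{\varphi(\hat g_i)+\varphi'(\hat g_i)(Y_i-\hat g_i)\}.$$

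**Corollary 1 (Oracle efficiency).** Let Assumptions 1–3 hold, with $\beta>d/2$, $m\ge m_0$ and $(nm)^{-2\alpha/D}/m=o(n^{-1/2})$. Then, with $g_i=g(X_i)$,
$$\sqrt n(\hat\tau-\tau)=\frac1{\sqrt n}\sum_{i=1}^n\{\varphi(g_i)+\varphi'(g_i)(Y_i-g_i)-\tau\}+o_p(1).$$

The summand is the efficient influence function of the oracle who observes $X$, so no finite-draw variance term appears. The rate condition holds for every $q$ if $m\ge\sqrt n$. It holds for bounded $m$ if $D<4\alpha$.

*Proof.* Theorem 1 with $k=m$ gives $\mathbb E(\hat g_i-g_i)^2=o(n^{-1/2})$. The $i$th summand of $\hat\tau$ differs from $\varphi(g_i)+\varphi'(g_i)(Y_i-g_i)$ by
$$O\{(\hat g_i-g_i)^2\}+\{\varphi'(\hat g_i)-\varphi'(g_i)\}(Y_i-g_i).$$
The first terms contribute $o_p(1)$ after scaling. Within one half, condition on the other half and on all the $X_i$ and draws. By Assumption 3, the second terms are then independent and centered. Their second moments tend to zero, so they also contribute $o_p(1)$. ∎

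## 4 Efficiency and the Oracle Frontier

### 4.1 Lower Bounds

**Theorem 2 (Lower bounds).** In the model of Assumptions 1–3, the following hold for all $n,m,k\ge1$.

(a) $R(n,m,k)\ge c\,(h_n^{2\beta}+\delta^2/k)$.

(b) For every integer $r$ with $1\le r<q/(2\alpha)$,
$$R(n,m,k)\ge c\,\Big\{\frac1n\Big(\frac{\delta^2}{m}\Big)^{r}\Big\}^{2\beta/(2\beta+d+2r)}.$$

*Proof.* See Sections S3 and S4.

The proof perturbs $\Phi$ at random. A perturbation at a single scale would not suffice. Two draws that fall in the same bump give a noiseless equation between latent features, and there are many such pairs. We therefore superpose infinitely many scales, so that every draw has a bump that no other observation touches. Each draw then carries Fisher information of order at most $\delta^{-2}$ on average.

The rate $\delta/\sqrt k$ resembles the classical rate for randomized integration of smooth functions (Bakhvalov, 1959). The difference is that the analyst here does not know the function to be integrated.

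### 4.2 Necessary and Sufficient Budgets

**Theorem 3 (Oracle frontier).** Consider the model of Assumptions 1–3, and any sequences $m=m(n)\ge m_0$ and $k=k(n)\ge1$.

(a) $R(n,m,k)=O(h_n^{2\beta})$ if and only if
$$\delta^2/m=O(h_n^2)\qquad\text{and}\qquad\delta^2/k=O(h_n^{2\beta}).$$

(b) If $k\le m$, then
$$R(n,m,k)\asymp n^{-2\beta/(2\beta+d)}+\frac{(nm)^{-2\alpha/D}}{k}.$$

*Proof.* We record two elementary facts, which are also used later:
$$q\le2\alpha\ \Longrightarrow\ (nm)^{-\alpha/D}\le h_n^\beta,\qquad\quad m>(nm)^{q/D}\ \Longrightarrow\ (nm)^{-\alpha/D}\le h_n^\beta.\tag{1}$$
The first holds because $\alpha/D\ge\alpha/(2\alpha+d)\ge\beta/(2\beta+d)$. In the second, the hypothesis means $m>n^{q/d}$, which gives $(nm)^{-\alpha/D}\le n^{-\alpha/d}\le h_n^\beta$.

(a) Sufficiency is Theorem 1. Theorem 2(a) shows that the condition on $k$ is necessary. If $q\le2\alpha$, the condition on $m$ holds automatically by (1). Otherwise, Theorem 2(b) with $r=1$ gives
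$$R(n,m,k)\ge c\,h_n^{2\beta}\{\delta^2/(mh_n^2)\}^{2\beta/(2\beta+d+2)},$$
so the condition on $m$ is necessary.

(b) Since $(\delta^2/m)^\beta\le\delta^2/k$, Theorems 1 and 2(a) give $R\asymp h_n^{2\beta}+\delta^2/k$. If $\delta\ne(nm)^{-\alpha/D}$, then $m\ge k>(nm)^{q/D}$. By (1), both expressions then have order $h_n^{2\beta}$. ∎

**Corollary 2 (Training versus prediction).** In the setting of Theorem 3:

(a) For $k=1$, the oracle rate is attainable if and only if $nm\gtrsim n^{\beta D/\{\alpha(2\beta+d)\}}$.

(b) For bounded $m$ and $D>\alpha(2\beta+d)$, it is attainable if and only if $k\gtrsim n^{q/\{\alpha(2\beta+d)\}}$.

(c) It is attainable for every $q$ if $m\gtrsim n^{2/(2\beta+d)}$ and $k\gtrsim n^{2\beta/(2\beta+d)}$.

(d) Let $m\asymp n^a$ and $k\asymp n^b$ with fixed $a,b\ge0$. As $q\to\infty$, the lower and upper limits in $n$ of $-\log R/\log n$ both tend to
$$\min\{2\beta/(2\beta+d),\ \beta a,\ b\}.$$

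*Proof.* Part (a) follows from Theorem 3(b), and part (c) from Theorem 3(a) with $\delta\le1$.

In part (b), $(nm)^{-\alpha/D}/h_n\to\infty$, so $\delta=O(h_n)$ is equivalent to the stated condition. That condition also gives $\delta^2/k=O(h_n^{2+q/\alpha})$, and $q/\alpha>2\beta$. Theorem 3(a) applies.

In part (d), Theorem 1 with $\delta\le1$ gives one direction. For the other, the exponent of $n$ in $\delta$ tends to zero as $q\to\infty$, and $r$ in Theorem 2(b) may be taken arbitrarily large. ∎

### 4.3 Numerical Illustration

Take $d=1$ and $\alpha=\beta=2$, so that $m_0=5$ and the oracle rate is $n^{-4/5}$. The table gives the necessary and sufficient order of the budget, computed from Theorem 3.

| $D$ | $m$ when $k=1$ | $k$ when $m$ is bounded | $m$ when $k=m$ |
|---|---|---|---|
| 5 | $1$ | $1$ | $1$ |
| 20 | $n^{3}$ | $n^{1.9}$ | $n^{1/2}$ |
| 100 | $n^{19}$ | $n^{9.9}$ | $n^{19/26}$ |

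## 5 Iterative and Adaptive Augmentation

Iterative CDA chooses new augmentations in the light of earlier fits (Plyler and Chi, 2025). Suppose a procedure may call the augmentation $nm$ times before it sees the test unit. Each call may be made at any input $z$ in the range of $\Phi$, chosen using the labeled sample and all earlier outputs. The call returns $\Phi(\Psi(z),U)$ with a fresh $U\sim\nu$.

**Proposition 2 (Adaptive training).** In the model of Assumptions 1–3, every such procedure has worst-case risk at least $c\,(h_n^{2\beta}+\delta^2/k)$.

*Proof.* See Section S4.

For $m\ge m_0$ and $k\le m$, the one-shot estimator attains this bound. In particular, the budget in Corollary 2(a) is needed by every training-only procedure of this kind, whatever its loss, architecture or schedule.

## 6 Discussion and Conclusion

A valid augmentation can replace the oracle under unknown smooth entanglement, and Theorem 3 gives the cost. With draws at training only, the predictor must learn the entanglement on all $D$ dimensions. With draws at both stages, a rough approximation to $\Psi$ is enough, because averaging removes the remaining nuisance variation.

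**Constants and computation.** The exponents in Corollary 2(c) are free of $q$, but the constants are not. Step 1 is also not computationally efficient in high dimension.

It can be omitted when a fixed bounded feature map $F$ is available whose mean $T$ satisfies condition 1 of Proposition 1. In that case $\mathbb E[\,|W_1-T(x)|^2\mid X=x]\le C/m$, and the triangle and Markov inequalities give conditions 2 and 3 with $s=m^{-1/2}$. The risk is then at most $C(h_n^{2\beta}+m^{-\beta}+k^{-1})$, with a constant that does not involve the nuisance dimension.

**Scope.** We assume exact validity and known smoothness, and the upper bound requires $m\ge m_0$. The minimax rate remains open when $k>m$ and the last term of Theorem 1 dominates. Near-collisions between training and test draws may carry useful information in that regime. Theorem 3(a) shows that they cannot move the oracle frontier.

## Supplementary Material: Proofs

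We use two standard facts. First, a ball $\mathcal H^a(L)$ on $[0,1]^j$ has sup-norm log covering number at most $C\epsilon^{-j/a}$ (Kolmogorov and Tikhomirov, 1959). Second, for $a\ge1$, compositions of maps from fixed $a$-Hölder balls lie in a fixed $a$-Hölder ball.

### S1 Proof of Lemma 1

**Lemma S1.** Let $V_1,\dots,V_N$ be independent, with average law $\bar P$ and empirical law $P_N$. Let $\mathcal F$ be a class of functions bounded by $B$, with sup-norm log covering numbers at most $A\epsilon^{-a}$ for $0<\epsilon\le B$. For $p>0$ there is a variable $\xi\ge0$ with $\mathbb P(\xi>t)\le e^{-t}$ such that, for all $f\in\mathcal F$,
$$\bar P|f|^p\le C\Big\{P_N|f|^p+N^{-p/a}+\frac{\log(2N)+\xi}{N}\Big\},$$
where $C$ depends only on $(A,B,a,p)$.

*Proof.* Let $\epsilon_j=B2^{-j}$, and let $j_0$ be the first $j\ge1$ with $2^{-j}\le N^{-1/a}$. For $1\le j\le j_0$, take a minimal $\epsilon_j/4$-net $\mathcal N_j$. For $f'\in\mathcal N_j$, let $S_{j,f'}$ count the $i$ with $|f'(V_i)|>3\epsilon_j/4$.

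A sum $S$ of independent indicators satisfies $\mathbb Ee^{-S}\le e^{-\mathbb ES/2}$, so $\mathbb P(\mathbb ES/2-S>t)\le e^{-t}$. By a union bound,
$$\xi=\max_{j,f'}\big(\tfrac12\mathbb ES_{j,f'}-S_{j,f'}-\log|\mathcal N_j|-j\big)_+$$
has the stated tail. Approximating $f$ by a point of $\mathcal N_j$ gives
$$\bar P(|f|>\epsilon_j)\le2P_N(|f|>\epsilon_j/2)+2(C\epsilon_j^{-a}+j+\xi)/N.$$
Insert this into
$$\bar P|f|^p\le\epsilon_{j_0}^p+\sum_{j\le j_0}(2\epsilon_j)^p\,\bar P(|f|>\epsilon_j).$$
The result follows from $\sum_j\epsilon_j^p\mathbf 1\{|f|>\epsilon_j/2\}\le C|f|^p$ and $\sum_{j\le j_0}\epsilon_j^{p-a}\le C\{N^{1-p/a}+\log(2N)\}$. ∎

**Part (a).** The true map $\Psi$ belongs to $\mathcal S$, so some block $f$ is within $\epsilon_0$ of $\Psi$ in $C^1$. Since $f(\Phi(x,u))-x=(f-\Psi)(\Phi(x,u))$, the claim holds for small $\epsilon_0$.

**Part (b).** For a scalar coordinate $f$ of $F$, put $\Delta_f(x,u,u')=f(\Phi(x,u))-f(\Phi(x,u'))$. With $U,U'$ independent from $\nu$, Jensen's inequality gives
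$$v(x)^t\le C\sum_f\mathbb E_{U,U'}|\Delta_f(x,U,U')|^{2t}.$$

*Case A.* Let $n_1=\lfloor n/2\rfloor$. Condition on $X_1,\dots,X_{n_1}$, and split the draws of each unit into disjoint pairs. This gives $N=n_1\lfloor m/2\rfloor$ independent triples at which $\Delta_f$ vanishes. Lemma S1, with $a=D/\alpha$ and $p=2t$, yields
$$\frac1{n_1}\sum_{i\le n_1}\mathbb E_{U,U'}|\Delta_f(X_i,U,U')|^{2t}\le C\Big\{N^{-2t\alpha/D}+\frac{\log(2N)+\xi}N\Big\}.$$
For each $(u,u')$, the function $\Delta_f(\cdot,u,u')$ lies in one fixed $\alpha$-Hölder ball on $[0,1]^d$. Apply Lemma S1 to that ball and the points $X_1,\dots,X_{n_1}$, and integrate the resulting inequality over $(u,u')$. Since $X^*$ is independent of $F$, we obtain
$$\mathbb E\,v(X^*)^t\le C\{(nm)^{-2t\alpha/D}+n^{-2t\alpha/d}+(\log n)/n\}.$$
The last two terms are $O(h_n^{2\beta})$. In Case A, either $\delta=(nm)^{-\alpha/D}$, or $q\le2\alpha$, or $k<4$ and $\delta=k^{-\alpha/q}\ge c$. Using (1) in the second alternative, we have $(nm)^{-\alpha/D}\le C(\delta+h_n^\beta)$ in all three. This proves the claim.

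*Case B.* Condition on $X^*$. The function $u\mapsto f(\Phi(X^*,u))$ lies in a fixed $\alpha$-Hölder ball on $[0,1]^q$. Apply Lemma S1 to $\lfloor k/4\rfloor$ disjoint pairs of test draws, with $a=q/\alpha$ and $p=2$. Since $q>2\alpha$,
$$v(X^*)\le C\{k^{-2\alpha/q}+(\log k+\xi)/k\}\le C\delta^2(1+\xi).$$
Taking the $t$th moment completes the proof. ∎

### S2 Proof of Proposition 1

**Polynomial approximation.** For every $\varphi$ in a fixed $\beta$-Hölder ball there is a polynomial $\mathcal J_\varphi$ on $\mathbb R^d$, of degree at most $\ell$ and with uniformly bounded coefficients, such that
$$|\varphi(x)-\mathcal J_\varphi(t(x))|\le C|x-x^*|^\beta\qquad\text{for all }x.\tag{2}$$
For $\ell=0$, take the constant $\varphi(x^*)$. For $\ell\ge1$, condition 1 shows that the derivative of $t$ at $x^*$ has an inverse of norm at most $A$. We can therefore match the derivatives of $\mathcal J_\varphi\circ t$ and $\varphi$ at $x^*$, one order at a time up to order $\ell$, with bounded coefficients. Taylor's theorem gives (2).

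Write $P_\theta(y)=\sum_a\theta_a(y-W^*)^a$. Choose $\theta^0$ so that $P_{\theta^0}(T(x))=\mathcal J_g(t(x))$, and let $\Lambda$ be a uniform bound on its coefficients.

**Localization.** Put $e=|W^*-T(x^*)|$ and $h_*=\max(h_n,C_0s,C_0e)$, where $C_0^2=8A+4$. Fix a grid point $h\ge h_*$, and let
$$\kappa_h(x)=\mathbb E[K_h\mid X=x],\qquad\varrho(x)=1+|x-x^*|/h.$$
Condition 3 with $\epsilon=h+e$ gives $\kappa_h\le C\varrho^{-2b_0}$. Since $2b_0>2\beta+d$,
$$h^{-d}\,\mathbb E[\kappa_h(X)\varrho(X)^{2\beta}]\le C.\tag{3}$$
Condition 2 gives
$$\mathbb E[\,|W_1-W^*|^2\mid X=x]\le2A(s^2+|x-x^*|^2)+2e^2\le Ch^2\varrho(x)^2.\tag{4}$$
If $|x-x^*|\le h/C_0$, the middle expression is at most $h^2/2$. By Markov's inequality,
$$\kappa_h(x)\ge2^{-b_0}\qquad\text{when }|x-x^*|\le h/C_0.\tag{5}$$

**The scores.** Conditional independence of the groups gives
$$\mathbb ES_{h,a}(\theta)=h^{-d}\,\mathbb E\Big[\kappa_h(X)\Big(\frac{T(X)-W^*}h\Big)^a\{g(X)-P_\theta(T(X))\}\Big].\tag{6}$$
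By (4), $|T(x)-W^*|\le Ch\varrho(x)$. Hence (2) and (3) give $|\mathbb ES_{h,a}(\theta^0)|\le C_1h^\beta$. Set $\Lambda'=C_1+1$.

Each score is affine in $\theta$. Since $Y$ and $M'_{a'}$ are bounded, (3) and (4) show that each of its coefficients has second moment at most $Ch^{-d}$. Let $\Omega_h$ be the event that, for all $a$ and all allowed $\theta$, the sample average of $S_{h,a}(\theta)$ is within $h^\beta$ of its mean. Chebyshev's inequality gives
$$\mathbb P(\Omega_h^c)\le\frac C{nh^{2\beta+d}}=C(h_n/h)^{2\beta+d}.\tag{7}$$
On $\Omega_h$, the vector $\theta^0$ is admissible at $h$.

**Admissible coefficients are accurate.** Suppose that $\Omega_h$ holds and $\theta$ is admissible at $h$. Then $|\mathbb ES_{h,a}(\theta)|\le Ch^\beta$ for all $a$. The function $\Delta=g-P_\theta\circ T$ lies in a fixed $\beta$-Hölder ball. Write
$$\mathcal J_\Delta(t(x))=\sum_a\lambda_a\Big(\frac{T(x)-W^*}h\Big)^a,$$
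where the sum involves only the coordinates that form $t$. Let $I=h^{-d}\,\mathbb E[\kappa_h(X)\mathcal J_\Delta(t(X))^2]$. Replacing one factor $\mathcal J_\Delta(t(X))$ by $\Delta(X)$, and using (2), (3) and (6), gives
$$I\le\sum_a\lambda_a\,\mathbb ES_{h,a}(\theta)+C|\lambda|h^\beta\le C|\lambda|h^\beta.$$

For a lower bound, let $W_t^*$ denote the corresponding $d$ coordinates of $W^*$, and consider the measure
$$\mu(E)=h^{-d}\,\mathbb P\{|X-x^*|\le h/C_0,\ (t(X)-W_t^*)/h\in E\}.$$
By Assumption 2 and condition 1, it has mass at least $c$, density at most $C$, and support in a fixed ball. As $\epsilon\to0$, the volume of the part of that ball where $|\sum_a\lambda_ay^a|\le\epsilon$ tends to zero. The convergence is uniform over unit vectors $\lambda$, by compactness. With (5), this gives $I\ge c|\lambda|^2$.

Therefore $|\lambda|\le Ch^\beta$, and $|\Delta(x^*)|=|\mathcal J_\Delta(t(x^*))|\le Ch^\beta$. Since $|\theta_0-P_\theta(T(x^*))|\le Ce$, we conclude that
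$$|\theta_0-g(x^*)|\le C(h^\beta+e).\tag{8}$$

**Choice of bandwidth.** If no grid point is at least $h_*$, then $h_*>1/2$ and the claim is trivial. Otherwise, consider the grid points $h\ge h_*$. Let $H$ be the smallest of them if all their events $\Omega_h$ hold. If some event fails, let $H$ be twice the largest point at which one fails.

If $H\le1$, then $\theta^0$ is admissible at every grid point from $H$ upward. The selected $\theta$ is then admissible at $H$, and (8) applies with $h=H$. If $H>1$, the same error bound holds by clipping. By (7),
$$\mathbb EH^{2\beta}\le(2h_*)^{2\beta}+C\sum_{h}h^{2\beta}(h_n/h)^{2\beta+d}\le Ch_*^{2\beta}.$$
Finally, $e$ is bounded and $\beta\ge1$, so $e^{2\beta}\le Ce^2$. ∎

### S3 A Random Entanglement

Throughout Sections S3 and S4, $X,U_0,U_1,\dots$ are independent and uniform, and $Y\in\{-1,1\}$ has mean $g(X)$ given all of them. The original input is then simply one more draw.

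Fix an integer $r$ with $1\le r<q/(2\alpha)$, and choose $\alpha'\in(\alpha,q/(2r))$. Let $\rho$ be the largest power of two not exceeding $\delta^{1/\alpha}$. Then
$$\rho^\alpha\asymp\delta,\qquad nm\le\rho^{-D},\qquad k\le\rho^{-q}.$$

Partition $[0,1]^d$ into cells $Q$ of side $\rho$. The *core* of $Q$ is the concentric cube of side $\rho/2$. Let $\chi_Q$ be smooth, equal to one on the core, and supported in the interior of $Q$.

For $l\ge0$, let $\mathcal I_l$ be the dyadic subcubes of $[0,1]^q$ of side $2^{-l}\rho$. For each such cube $I$, let $\phi_I$ be smooth, equal to one on $I$, and zero outside the concentric cube with three times the side. Each of these two families consists of translated and rescaled copies of one function.

Let the coefficients $\zeta_{Q,I}$ be i.i.d. with density $p(y)\propto\cos^{2r}(\pi y/2)$ on $[-1,1]$. With $\mathbf e_1$ the first coordinate vector, define
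$$w_Q(u)=\kappa\rho^\alpha\sum_{l\ge0}2^{-l\alpha'}\sum_{I\in\mathcal I_l}\zeta_{Q,I}\phi_I(u),\qquad\Phi(x,u)=\Big(x+\mathbf e_1\sum_Q\chi_Q(x)w_Q(u),\ u\Big).$$
Level $l$ contributes at most $C\kappa2^{-l(\alpha'-\alpha)}$ to the $\alpha$-Hölder norm of $\Phi-\mathrm{id}$, so that norm is at most $C\kappa$. For a small fixed $\kappa$, the map $\Phi$ is a bijection of each $Q\times[0,1]^q$. Its inverse is also within $C\kappa$ of the identity in Hölder norm. Assumption 1 thus holds for every realization.

An *evaluation* is the value $w_Q(u)$ at one pair $(Q,u)$. A *transcript* $\mathcal E$ records auxiliary randomness independent of the coefficients, together with at most $4\rho^{-D}$ evaluations. The location of each evaluation may depend on the auxiliary randomness and on earlier values.

**Lemma S2.** Let $M\le2\rho^{-q}$. Let $X,U_1,\dots,U_M$ be independent and uniform, and independent of the coefficients and of a transcript $\mathcal E$. Let $\mathcal O$ be generated by $\mathcal E$ and the $M$ draws $\Phi(X,U_j)$. For every smooth $G$ supported in the interiors of the cores,
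$$\mathbb E\big\{\mathbb E[\partial_1^rG(X)\mid\mathcal O]^2\big\}\le C\|G\|_\infty^2\,(M/\delta^2)^r.$$

*Proof.* Let $Q$ be the cell of $X$, and let $\mathcal P$ be the set of points at which the transcript evaluates $w_Q$. Since $Q$ is uniform and independent of $\mathcal E$, we have $\mathbb E|\mathcal P|\le4\rho^{-q}$.

*A private coefficient for each draw.* Let $l_j$ be the least $l\ge0$ such that no point of $\mathcal P\cup\{U_{j'}:j'\ne j\}$ is within sup-distance $2^{1-l}\rho$ of $U_j$. Let $I_j\in\mathcal I_{l_j}$ be the cube containing $U_j$. Then $\phi_{I_j}$ equals one at $U_j$, and vanishes on $\mathcal P$ and at every other $U_{j'}$. Moreover,
$$\mathbb P(l_j>l)\le(4\rho^{-q}+M)(2^{2-l}\rho)^q\le C2^{-lq}.$$
Put $\lambda_j=2^{l_j\alpha'}/(\kappa\rho^\alpha)$. Since $2r\alpha'<q$, we have $\mathbb E\lambda_j^{2r}\le C\delta^{-2r}$. Jensen's inequality gives
$$\mathbb E\Big(\sum_j\lambda_j^2\Big)^r\le C(M/\delta^2)^r.\tag{9}$$

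*Reduction to a location problem.* Write $\zeta_j=\zeta_{Q,I_j}$. Let $\mathcal G$ record the following: $\mathcal E$, the $U_j$, the cell $Q$, the last $d-1$ coordinates of $X$, whether $X$ is in the core, and all coefficients other than $\zeta_1,\dots,\zeta_M$.

Changing $\zeta_1,\dots,\zeta_M$ changes no evaluation in the transcript, by induction on the evaluations. It therefore changes neither $\mathcal E$ nor the choice of the $I_j$. Given $\mathcal G$, the $\zeta_j$ are consequently i.i.d. with density $p$, and are independent of the first coordinate $X^{(1)}$ of $X$.

Outside the core, $\partial_1^rG(X)=0$. On the core, $X^{(1)}$ is conditionally uniform on an interval. Given $\mathcal G$, observing the draws is then equivalent to observing
$$V_j=X^{(1)}+\zeta_j/\lambda_j,\qquad j=1,\dots,M.$$

*Integration by parts.* The conditional density of $(X^{(1)},V)$ is proportional to $\prod_jp(\lambda_j(v_j-x))$ for $x$ in that interval. The density $p$, extended by zero, is $C^r$, and its first $r$ derivatives vanish wherever $p$ does. Integrating by parts $r$ times in $x$ gives
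$$\mathbb E[\partial_1^rG(X)\mid\mathcal G,V]=\mathbb E[G(X)\,\Xi\mid\mathcal G,V],\qquad\Xi=\sum_{|\gamma|=r}\frac{r!}{\gamma!}\prod_j\lambda_j^{\gamma_j}\frac{p^{(\gamma_j)}(\zeta_j)}{p(\zeta_j)}.$$
For $1\le i\le r$, the ratio $p^{(i)}(\zeta_j)/p(\zeta_j)$ has mean zero and finite variance, because $p$ vanishes to order $2r$ at $\pm1$. Terms whose multi-indices $\gamma$ have different supports are therefore orthogonal. Each support carries at most $2^r$ multi-indices, so
$$\mathbb E[\Xi^2\mid\mathcal G]\le C\Big(\sum_j\lambda_j^2\Big)^r.$$
Now apply (9) and Jensen's inequality, noting that $\mathcal G$ and the draws together determine $\mathcal O$. ∎

The last step is the integration by parts that underlies the van Trees inequality (Gill and Levit, 1995), carried to order $r$.

### S4 Proofs of Theorem 2 and Proposition 2

**Test functions.** Fix a nonzero smooth $G_0$ supported in $(0,1)^d$, scaled so that $\psi_0=\partial_1^rG_0$ satisfies $|\psi_0|\le1$. For a power of two $\eta\le\rho/4$, tile the cores by $N_\eta=(2\eta)^{-d}$ cubes of side $\eta$, with lower corners $x_b$. For a sign vector $\omega$, put
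$$\psi_\omega(x)=\sum_b\omega_b\,\psi_0\big((x-x_b)/\eta\big).$$
Then $|\psi_\omega|\le1$, and $\mathbb E\psi_\omega(X)^2=c_1>0$ is a constant. The function $\psi_\omega$ is $C/\eta$-Lipschitz, and $\eta^\beta\psi_\omega\in\mathcal H^\beta(C)$. Also, $\psi_\omega=\partial_1^rG$ for a function $G$ supported in the interiors of the cores with $\|G\|_\infty\le C\eta^r$. Lemma S2 gives
$$\mathbb E\big\{\mathbb E[\psi_\omega(X)\mid\mathcal O]^2\big\}\le C(M\eta^2/\delta^2)^r.\tag{10}$$

**The oracle term.** Take $\Phi$ to be the identity. The draws, adaptive or not, then carry no information about $g$ beyond the pairs $(X_i,Y_i)$. The classical lower bound $c\,h_n^{2\beta}$ applies (Stone, 1982; Tsybakov, 2009). For completeness, it also follows from the sign argument below with $\rho=1$, $\kappa=0$ and $\eta\asymp h_n$, on bounding each conditional mean by the amplitude $a$.

**The prediction term.** If $q\le2\alpha$, then $\delta^2/k\le h_n^{2\beta}$ by (1), and there is nothing to prove. Otherwise take $r=1$ and $g(x)=x^{(1)}/2$.

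A training input is determined by its latent values and one evaluation. An adaptive call at $z$ uses one evaluation to find $\Psi(z)$, and one more to produce its output. The entire training stage is therefore a function of a transcript with at most $n+2nm\le4\rho^{-D}$ evaluations.

Apply (10) to the test unit, with $M=k+1$ and any $\omega$. Take $\eta$ of order $\delta/\sqrt k$, with a small enough constant that $\eta\le\rho/4$ and the right side of (10) is at most $c_1/2$. Then
$$\mathbb E\operatorname{Var}\{\psi_\omega(X^*)\mid\mathcal O\}\ge c_1/2.$$
The last $d-1$ coordinates of $X^*$ are observed, and $\psi_\omega$ is $C/\eta$-Lipschitz. Hence
$$\mathbb E\operatorname{Var}\{X^{*(1)}\mid\mathcal O\}\ge c\eta^2\ge c\,\delta^2/k.$$
The Bayes risk for $g(X^*)$ is one quarter of the left side. This proves Theorem 2(a) and Proposition 2.

**The training term.** Put $\sigma=\delta/\sqrt m$, and define $\eta_0$ by
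$$\eta_0^{2\beta+d+2r}=\sigma^{2r}/n=\sigma^{2r}h_n^{2\beta+d}.$$
We must show that $R\ge c\,\eta_0^{2\beta}$. If $\sigma\le h_n$, then $\eta_0\le h_n$ and the oracle term suffices. So assume $\sigma>h_n$. Then $\eta_0\le\sigma\le\delta<2\rho$, and (1) gives $m\le(nm)^{q/D}\le\rho^{-q}$.

Let $\eta$ be the largest power of two not exceeding $\eta_0/8$. Let $g=a\psi_\omega$, where $a=c_2\eta^\beta$ and $\omega$ is uniform and independent of $\Phi$. For small $c_2$, Assumption 2 holds.

Let $\mathcal V$ consist of all training inputs and draws, the test nuisance values $U_0^*,\dots,U_k^*$, and the evaluations $w_Q(U_j^*)$ for *every* cell $Q$ and every $j$. The test input and draws are functions of $(\mathcal V,X^*)$, and $X^*$ is independent of $(\omega,\mathcal V,Y_1,\dots,Y_n)$. Revealing $X^*$ thus reduces the problem to estimating $g$ in $L^2[0,1]^d$ from $(\mathcal V,Y_1,\dots,Y_n)$.

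Write $\mathsf I$ for mutual information, $\mathsf H$ for entropy, and $X_{-i}$ for the features of the training units other than $i$. The variable $\mathcal V$ is independent of $\omega$. Given $(\mathcal V,\omega,X_{-i})$, the other outcomes are independent of $Y_i$. The chain rule, and the fact that conditioning reduces entropy, give
$$\mathsf I(\omega;\mathcal V,Y_1,\dots,Y_n)\le\sum_i\{\log2-\mathsf H(Y_i\mid\mathcal V,\omega,X_{-i})\}\le\sum_i\mathbb E\big\{\mathbb E[a\psi_\omega(X_i)\mid\mathcal V,\omega,X_{-i}]^2\big\}.$$
The last step uses that a sign with mean $\mu$ has entropy at least $\log2-\mu^2$.

The pair $(\mathcal V,X_{-i})$ is determined by the $m+1$ inputs of unit $i$ and a transcript with at most
$$(n-1)(m+1)+(k+1)\rho^{-d}\le4\rho^{-D}$$
evaluations. Applying (10) for each fixed $\omega$, with $M=m+1$, bounds the mutual information by
$$Cna^2(\eta/\sigma)^{2r}\le Cc_2^2\,\eta^{-d}\le N_\eta/20$$
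for small $c_2$.

The signs are independent, so their individual mutual informations with the data sum to at most $N_\eta/20$. At least half of them therefore have mutual information at most $1/10$. By Fano's inequality, any estimate of such a sign errs with probability at least $1/4$.

Given an estimate of $g$, estimate each sign by the closer of the two alternatives in $L^2$ on its cube. Each error forces a squared loss of at least $ca^2\eta^d$ on that cube. The Bayes risk is thus at least $cN_\eta a^2\eta^d\ge c\,\eta_0^{2\beta}$. This proves Theorem 2(b). ∎
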